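# Finite Variance Can Require Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When errors have polynomial tails, an experiment of fixed size can estimate its parameters with only finitely many bounded moments. This work determines that number exactly, over all adaptive designs and all estimates, for experiments with $d$ treatments and independent errors whose common density is of order $(1+|u|)^{-1-\alpha}$. A simple ancillary allocation rule attains it. For Cauchy errors, bounded mean squared error needs $4d$ observations under an *a priori* design and only $2d+2$ under an adaptive one. Balancing conditional Fisher information does not have this effect. With Cauchy errors, equal weights and a first run of two observations per treatment, the relevant subset designs of Lane (2022) leave every estimate with unbounded mean squared error at every sample size.

## 1. Introduction

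The Cramér–Rao lower bound can be finite in an experiment for which no estimate has bounded mean squared error. Lane (2022) meets this in a two treatment example with random precisions, where the balanced design gives a finite variance only after the sample size passes a threshold. That paper proposes designs that react to ancillary statistics. It compares them with *a priori* designs, which do not depend on the responses, through the term of order $n^{-2}$ in a variance bound.

It is natural to ask whether such designs can also move the threshold. Can an adaptive design give a finite variance when no *a priori* design does, and how few observations does it need?

This work gives an exact answer for $d$ treatments and errors with polynomial tails. Let $m_1$ be the number of observations needed to estimate a single location with bounded $q$th moment. Let $m_0$ be the number that would suffice if the observations happened to agree with one another. An *a priori* design needs $dm_1$ observations. The best adaptive design needs
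$$m_1+(d-1)m_0 .$$
Protection against disagreement is therefore paid for only once, and no further observation is spent on finding out where it is needed.

### 1.1. Tails, Breakdown and Feedback

The finite sample tail behavior of estimates was studied by Jurečková (1981) and linked to the breakdown point by He, Jurečková, Koenker and Portnoy (1990). For a fixed design, the highest breakdown point of an equivariant estimate depends on the largest number of design points in a hyperplane [Müller (1995)]. The Cauchy maximum likelihood estimate (MLE) attains it [Mizera and Müller (1999); see Huber (1984) for location]. Cohen Freue (2007) and Okamura (2025) study the Pitman estimate and the MLE in single Cauchy and Pearson type VII samples. In all of these works the design is fixed.

Designs that adapt to observed or conditional information are due to Lane (2019, 2020, 2022), building on Fisher (1934) and Efron and Hinkley (1978). Their guarantees are asymptotic in $n$.

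That feedback allows redundancy to be pooled is familiar from coding and liar games [Berlekamp (1964); Pelc (2002)]. If at most $k$ measurements are false and the others are exact, then $d$ quantities can be found with $d(k+1)+k$ adaptive measurements in place of $d(2k+1)$. With continuous errors, however, outliers occur at all magnitudes and agreement is a matter of degree. Mild disagreement on one treatment can then draw observations away from another treatment that later turns out to need them. The main task is to show that a suitable rule loses nothing to this effect.

### 1.2. Summary of the Contributions

Section 2 gives the baseline, which is the exact number of moments available from a fixed design in a linear model. No novelty is claimed for the one sample case, which is proved because everything else rests on it. The same section shows that adaptation adds no moments if the design space contains $n$ points in general position.

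Section 3 introduces the allocation rule for $d$ treatments. Section 4 contains the main result, that the rule is exactly optimal at every sample size. Section 5 shows that, for Cauchy errors and equal weights, relevant subset designs have only as many moments as their first run. Examples are in Section 6 and all proofs are in Section 8.

## 2. Bounds on the Number of Moments

Consider the model
$$y(j)=x(j)^T\theta+\varepsilon(j),\qquad j=1,\dots,n,$$
where $\theta\in\mathbb R^p$, $n$ is fixed and $x(j)$ lies in a compact set $\mathscr X\subset\mathbb R^p$. The following is assumed throughout.

**Condition 1.** The errors are independent with common density $f$. For some $\alpha,c_1,c_2>0$ and $\beta=1+\alpha$,
$$c_1(1+|u|)^{-\beta}\le f(u)\le c_2(1+|u|)^{-\beta},\qquad u\in\mathbb R .$$

Student's $t$ with $\alpha$ degrees of freedom is an example, and $\alpha=1$ gives the Cauchy distribution. Neither symmetry nor smoothness is required.

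A *design* chooses $x(j)$ as a measurable function of the earlier responses and of an auxiliary random variable $U$, independent of the errors. It is *a priori* if it uses only $U$. Designs and estimates may depend on $f$.

**Definition 1.** A design *supports* $q>0$ if some estimate satisfies $\sup_\theta \mathrm E_\theta\|\tilde\theta-\theta\|^q<\infty$. It has *index* $Q$ if it supports exactly the values $q<Q$.

One kind of estimate will suffice. Put $\rho(u)=\log(1+|u|)$ and
$$\Lambda(\theta)=\sum_j\rho\{y(j)-x(j)^T\theta\}.$$
Call $\hat\theta$ a *log-fit* if $\Lambda(\hat\theta)\le\inf\Lambda+C_0$ for a constant $C_0$. Since $-\log f-\beta\rho$ is bounded, any global MLE is a log-fit. So is the Cauchy MLE computed with any fixed scale, whatever the true $f$.

### 2.1. A Priori Designs

Define $e(1)=\alpha$ and, for $m\ge2$,
$$e(m)=\min_{a=1,\dots,\lfloor m/2\rfloor}\{\alpha m-1+(1-\alpha)a\}=
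\begin{cases}\alpha(m-1),&\alpha\le1,\\ m-1+(\alpha-1)\lceil m/2\rceil,&\alpha\ge1.\end{cases}$$
Then
$$0\le e(m+1)-e(m)\le\alpha,\qquad e(m)\le\beta m-1. \tag{1}$$

To interpret $e(m)$, suppose $m$ replicates fall into two tight groups of size $a$, a distance $t$ apart, with the rest scattered on the same scale. The data cannot reveal which group is correct. The probability of such a pattern is of order $t^{-\{\alpha m-1+(1-\alpha)a\}}$.

For a deterministic *a priori* design $\xi$, let
$$D(\xi)=\min_{v\ne0}\#\{j:x(j)^Tv\ne0\}.$$

**Proposition 1.** *Under Condition 1, a deterministic a priori design with $D(\xi)\ge1$ has index $e\{D(\xi)\}$. Every log-fit has bounded $q$th moment of error for all smaller $q$.*

### 2.2. A Bound for Every Design

**Proposition 2.** *Under Condition 1, if $n\ge p$ then no design, adaptive or not, supports any $q\ge e(n-p+1)$.*

Suppose $\mathscr X$ contains $n$ points of which any $p$ are linearly independent, as in polynomial regression on an interval. These points have $D=n-p+1$, so an *a priori* design has the best possible index. With categorical treatments such designs are unavailable once $n>p\ge2$. That case is the subject of the remainder of this work.

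## 3. Apportionment Design

Let $\mathscr X$ consist of the $d\ge2$ coordinate vectors, so that $\theta_i$ is the location of treatment $i$. After a linear change of parameters, this covers every experiment confined to $p$ linearly independent support points.

Suppose treatment $i$ has so far produced $y_{i1},\dots,y_{in_i}$. Measure their disagreement by
$$\Delta_i=\min_{u}\sum_{j=1}^{n_i}\rho(y_{ij}-u).$$
The sum is concave between consecutive responses and increases away from their range, so the minimum is attained at a response. Moreover, $\Delta_i$ depends only on differences of responses, and so is a function of Fisher's ancillary configuration.

**Algorithm 1.** Apportionment design with first run size $m$ and tolerance $\kappa\ge0$.

1. Allocate $m$ observations to each treatment.
2. Compute the priorities $\omega_i=\Delta_i/(n_i-m+1)$ for $i=1,\dots,d$.
3. Allocate the next observation to any treatment with $\omega_i\ge\max_l\omega_l-\kappa$.
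4. Repeat steps 2 and 3 until $n$ observations have been taken.

For $\kappa=0$ this is the Jefferson–D'Hondt divisor method [Balinski and Young (1982)], with the evolving disagreements in the role of votes. The divisor ensures that a treatment can claim $k$ extra observations at priority at least $\omega$ only by showing disagreement at least $k\omega$. Given $m$, the algorithm does not use $f$.

## 4. Main Result

For $n\ge d$ and integers $1\le m\le n/d$, define
$$Q_{n,m}=\min\big[\beta m-1,\ e\{n-(d-1)m\}\big],\qquad Q_n=\max_m Q_{n,m}.$$

**Theorem 1.** *Consider $d$ treatments and $n\ge d$ observations under Condition 1.*

*(a) For any $1\le m\le n/d$ and $\kappa\ge0$, every log-fit following Algorithm 1 satisfies $\sup_\theta\mathrm E_\theta\|\hat\theta-\theta\|^q<\infty$ for all $q<Q_{n,m}$.*

*(b) No design supports any $q\ge Q_n$.*

*Hence the best possible index is $Q_n$, and Algorithm 1 attains it for a maximizing $m$.*

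Part (b) covers randomized designs, designs that are not ancillary, and biased estimates. The best deterministic *a priori* index is $e(\lfloor n/d\rfloor)$. As $n\to\infty$,
$$\frac{Q_n}{e(\lfloor n/d\rfloor)}\to
\begin{cases}2d/(d+1),&\alpha\ge1,\\ d(1+\alpha)/(1+d\alpha),&\alpha\le1.\end{cases}$$

### 4.1. Minimal Sample Sizes

For $q<\alpha$ one observation per treatment suffices. For $q\ge\alpha$ let
$$m_0=\min\{m:\beta m-1>q\},\qquad m_1=\min\{m:e(m)>q\}.$$

**Corollary 1.** *Consider $d$ treatments under Condition 1 and let $q\ge\alpha$. The smallest $n$ at which $q$ can be supported is $dm_1$ for a priori designs, deterministic or random, and $m_1+(d-1)m_0$ for adaptive designs. Moreover $m_1\ge2m_0-1>m_0$, so the second number is strictly smaller.*

**Remark 1.** The lower bound for treatment $i$ is proved with the other locations known. Theorem 1 and Corollary 1 therefore hold unchanged if the target is a single linear combination with no zero coefficient, such as the difference of two locations.

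## 5. Relevant Subset Designs

The randomized and deterministic relevant subset designs (RRSD and DRSD) of Lane (2022) balance the conditional informations $h_i=h(y_{i1},\dots,y_{in_i})$. For standard Cauchy errors,
$$h(y_1,\dots,y_k)=\frac{\int\sum_j\iota(y_j-u)\prod_jf(y_j-u)\,du}{\int\prod_jf(y_j-u)\,du},\qquad \iota(u)=\frac{2(1-u^2)}{(1+u^2)^2}.$$

With equal target weights, the DRSD samples a treatment with smallest $h_i$. The RRSD allocates the observations of a run independently, with probabilities that are nonincreasing in $h_i$. Both have the following property.

**(P)** If $h_2<h_1$ at the start of a run after the first, then each observation of that run goes to treatment 1 with conditional probability at most $1/2$.

**Proposition 3.** *Consider $d\ge2$ treatments with standard Cauchy errors. A design that satisfies (P), and whose first run has $m\ge2$ observations per treatment, has index $m-1$ for every $n\ge dm$.*

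By Proposition 1, this is the index of the first run alone. The reason is that $h$ measures how sharp the modes of the likelihood are and is insensitive to a large distance between them.

**Remark 2.** Balancing information is compatible with the optimal index. Choose $m$ to maximize $Q_{n,m}$, follow the DRSD or RRSD while all priorities are at most $\kappa$, and sample by largest priority thereafter. This is an instance of Algorithm 1, so it has index $Q_n$. Every priority is at most $\sum_j\rho\{\varepsilon(j)\}$. Hence, for fixed $n$, the probability of any intervention tends to zero as $\kappa\to\infty$, although the bound on the moments grows with $\kappa$.

## 6. Examples

### 6.1. Finite Variance

Corollary 1 with $q=2$ gives the following minimal sample sizes.

| Errors | $m_0$ | $m_1$ | *A priori* | Adaptive |
|---|---|---|---|---|
| $t_2$ | 2 | 3 | $3d$ | $2d+1$ |
| Cauchy | 2 | 4 | $4d$ | $2d+2$ |
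| $t_{1/2}$ | 3 | 6 | $6d$ | $3d+3$ |
| $t_{1/4}$ | 3 | 10 | $10d$ | $3d+7$ |

For $q=2$ one always has $m_0\le3$. However small $\alpha$ is, three observations per treatment and a reserve that does not depend on $d$ give a finite variance.

### 6.2. Factorial Design

Lane (2022, Section 6.3) simulates a $2^2$ factorial model with interaction, Cauchy errors, $n=60$ and a first run of two observations per cell. Here $d=4$.

The balanced *a priori* design has index 14. Algorithm 1 with $m=12$ has index 23, the best possible on these four cells. The RRSD and DRSD have index 1, so the variances of the MLE tabulated for them are Monte Carlo estimates of infinite quantities.

This does not conflict with the comparison of lower bounds in that paper. The events used to prove Proposition 3 are extremely rare, and a simulation should not be expected to reveal them.

## 7. Discussion

For categorical treatments and polynomial tails, ancillary adaptation can decide whether a finite variance is attainable. Algorithm 1 attains the best possible index at each sample size, and designs that also use information about $\theta$ cannot improve on it.

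The index concerns the far tail. The results do not say how large a finite moment is, and the constants in the proofs are not optimized. The best first run size generally depends on $\alpha$. For a general design space spanning $\mathbb R^p$, the best index lies between $Q_n$ computed with $d=p$ and $e(n-p+1)$. Both ends occur, and the value for intermediate design spaces is left open.

## 8. Technical Details

The positive constants $c$ and $C$ may change from line to line. They never depend on $\theta$ or the responses. The inequalities $\rho(u+w)\le\max\{\rho(u),\rho(w)\}+\log2$ and $\rho(Cu)\le\rho(u)+C$ are used freely.

### 8.1. Supporting Lemmas

For a design matrix of rank $p$, a *basis* is a set $B$ of $p$ indices whose $x(j)$ are linearly independent. Let $\theta_B$ be the parameter that fits these observations exactly.

**Lemma 1.** *For every $\theta$, with residuals $r_j=y(j)-x(j)^T\theta$, there is a basis $B$ such that*
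$$\Lambda(\theta_B)\le\Lambda(\theta)-\sum_{j\in B}\rho(r_j)+C. \tag{2}$$
*Consequently, every log-fit is within distance $C$ of some $\theta_B$ with $\Lambda(\theta_B)\le\inf\Lambda+C$. Also $\int e^{-\beta\Lambda}\le C\max_Be^{-\beta\Lambda(\theta_B)}$.*

*Proof.* Take the indices in order of increasing $|r_j|$, and keep $j$ when $x(j)$ is outside the span of those already kept. A discarded $x(j)$ equals $\sum_kc_{jk}x(k)$, summed over kept indices with $|r_k|\le|r_j|$. The coefficients come from a finite set. The residual of $j$ at $\theta_B$ is $r_j-\sum_kc_{jk}r_k$, which has size at most $C|r_j|$. This proves (2).

At a log-fit, (2) forces $\sum_{j\in B}\rho(r_j)\le C$, which gives the second claim. For the third, exponentiate (2) and note that $\prod_{j\in B}(1+|r_j|)^{-\beta}$ has a finite integral over $\theta$ that does not depend on the responses. ∎

Call a function $S$ of the errors a *cost* if $\mathrm Ee^{\lambda S}<\infty$ for all $0<\lambda<1$. Finite maxima of costs and sums of independent costs are costs. If $Q\rho(\|\hat\theta-\theta\|)\le S+C$ for a cost $S$, then all moments of the error of order $q<Q$ are bounded.

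**Lemma 2.** *For $0<\lambda<1$, $\ \sup_z\mathrm E\exp[\lambda\{\beta\rho(\varepsilon)-\rho(\varepsilon-z)\}]<\infty$.*

*Proof.* Put $\gamma=\beta(1-\lambda)+\lambda>1$. The integrand is at most
$$c_2(1+|u|)^{-\beta(1-\lambda)}(1+|u-z|)^{-\lambda}\le c_2\{(1+|u|)^{-\gamma}+(1+|u-z|)^{-\gamma}\}.\qquad ∎$$

The lower bounds use wide uniform priors, a classical device for invariant problems [see Kiefer (1957)]. Let $\varepsilon_1,\dots,\varepsilon_m$ be independent, with densities $f_j$ that each obey bounds as in Condition 1. Put
$$L(u)=\prod_jf_j(\varepsilon_j-u),\qquad V_{m,T}=\inf_z\frac{\int_{-T}^T|u-z|^qL(u)\,du}{\int_{\mathbb R}L(u)\,du}.$$
Then $V_{m,T}\le T^q$, and $V_{m,T}$ is nondecreasing in $T$.

**Lemma 3.**

*(i) If $q\ge\beta m-1$, then $V_{m,T}\to\infty$ pointwise as $T\to\infty$.*

*(ii) If $q\ge e(m)$, then $\mathrm EV_{m,T}\to\infty$.*

*(iii) Suppose that, given side information $\mathcal G$, a scalar $\vartheta$ is uniform on a bounded interval $I$. Suppose the $\varepsilon_j$ are independent of $(\vartheta,\mathcal G)$. Let $\mathcal F$ be generated by $\mathcal G$ and $\vartheta+\varepsilon_1,\dots,\vartheta+\varepsilon_m$. If $A\in\mathcal F$ and $\tilde\vartheta1_A$ is $\mathcal F$-measurable, then*
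$$\mathrm E|\tilde\vartheta-\vartheta|^q\ge\mathrm E\big[V_{m,T};\,A,\ [\vartheta-T,\vartheta+T]\subset I\big].$$

*Proof.* (i) For each $z$, the inequality $|u-z|\ge|u|$ holds on one of the two half lines. On each of them $\int|u|^qL(u)\,du$ diverges.

(ii) For $m=1$ use (i). For $m\ge2$ let $a$ attain the minimum defining $e(m)$. For $t=4,8,16,\dots$ define disjoint events $E_t$ by the following requirements:

- $\varepsilon_j\in[0,1]$ for $j\le a$;
- $\varepsilon_{a+1}\in[t,2t)$, and $\varepsilon_j-\varepsilon_{a+1}\in[0,1]$ for $a+1<j\le2a$;
- $\varepsilon_j\in[3jt,(3j+1)t]$ for $j>2a$.

Then $\Pr(E_t)\ge ct^{1-\beta a-\alpha(m-2a)}=ct^{-e(m)}$.

On $E_t$, we have $L\le Ct^{-\beta(m-a)}$ at every $\varepsilon_j$, so $\int L\le Ct^{-\beta(m-a)}$ by Lemma 1. Also $L\ge ct^{-\beta(m-a)}$ on both $[0,1]$ and $\varepsilon_{a+1}+[0,1]$. These intervals are at least $t/2$ apart, so $V_{m,T}\ge ct^q$ when $T\ge3t$. Hence
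$$\mathrm E[V_{m,T};E_t]\ge c\qquad(T\ge3t), \tag{3}$$
with $c$ independent of $t$ and $T$. Summing over $t$ proves (ii).

(iii) Given $\mathcal F$, the density of $\vartheta$ is proportional to the likelihood restricted to $I$. On $A$, the conditional expected loss is therefore a ratio of two integrals over $I$. Enlarge the range of the denominator to $\mathbb R$, shrink that of the numerator to $[\vartheta-T,\vartheta+T]$, and shift the variable by $\vartheta$. ∎

### 8.2. Proof of Proposition 1

*Lower bound.* Let the unit vector $v$ attain $D=D(\xi)$. Take $\theta=\vartheta v$ with $\vartheta$ uniform on $[-R,R]$. Responses with $x(j)^Tv=0$ are side information. The other $D$ responses, divided by $x(j)^Tv$, have the form required in Lemma 3. The maximal risk is thus at least $(1-T/R)\mathrm EV_{D,T}$. Let $R\to\infty$ and then $T\to\infty$.

*Upper bound.* By Lemma 1 it suffices to bound $v=\theta_B-\theta$ for each basis $B$, on the event $\Lambda(\theta_B)\le\Lambda(\theta)+C$. If $D=1$, use $\|v\|\le C\max_j|\varepsilon(j)|$. For $D\ge2$ put
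$$\rho_j=\rho\{\varepsilon(j)\},\qquad\rho_j'=\rho\{\varepsilon(j)-x(j)^Tv\},\qquad\sigma_j=\rho\{x(j)^Tv\}.$$
Let $\sigma_*$ be the minimum of $\sum_{j\in B'}\sigma_j$ over all bases $B'$, and define
$$S=\beta\sum_j\rho_j-\sum_j\min(\rho_j,\rho'_j)-\sigma_* .$$

First, $S$ is a cost. The errors indexed by $B$ are a nonsingular linear function of $v$, and for them $\rho_j'=0$ and $\rho_j=\sigma_j$. Given $v$, integrate out the other errors by Lemma 2. With $\gamma$ as in that lemma,
$$\mathrm Ee^{\lambda S}\le C\int e^{-\beta(1-\lambda)\sum_{j\in B}\sigma_j-\lambda\sigma_*}\,dv\le C\sum_{B'}\int\prod_{j\in B'}(1+|x(j)^Tv|)^{-\gamma}\,dv<\infty .$$

Next let $\ell=\rho(\|v\|)$. Any $n-D+1$ design points span $\mathbb R^p$. Hence the $n-D+1$ indices with smallest $\sigma_j$ contain a basis, and one of them has $\sigma_j\ge\ell-C$. So do all the remaining $D-1$ indices. Therefore
$$\sum_j\sigma_j-\sigma_*\ge(D-1)\ell-C. \tag{4}$$

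Write $\mu_j=\max(\rho_j,\rho'_j)\ge\sigma_j-\log2$. On the event under consideration,
$$S=\sum\mu_j-\sigma_*+\alpha\sum\rho_j-\sum\rho_j',\qquad\sum\rho'_j\le\sum\rho_j+C .$$

Suppose $\alpha\ge1$. At least $D$ of the $\mu_j$ exceed $\ell-C$, so one of $\sum\rho_j$ and $\sum\rho_j'$ is at least $\lceil D/2\rceil\ell-C$. With (4) this gives
$$S\ge(D-1)\ell+(\alpha-1)\lceil D/2\rceil\ell-C.$$

Suppose $\alpha<1$. Since $\rho_j'=0$ on $B$,
$$S\ge\alpha\sum_j\mu_j+(1-\alpha)\sum_{j\in B}\mu_j-\sigma_*-C\ge\alpha\Big(\sum_j\sigma_j-\sigma_*\Big)-C\ge\alpha(D-1)\ell-C .$$

In both cases $S\ge e(D)\ell-C$. ∎

### 8.3. Proof of Proposition 2

Let $\varepsilon,\varepsilon'$ be independent with density $f$. The density $\int f(u-\lambda w)f(w)\,dw$ of $\varepsilon+\lambda\varepsilon'$ is at most $Cf(u)$, uniformly for bounded $\lambda$. Indeed, where $|\lambda w|\le(1+|u|)/2$ we have $f(u-\lambda w)\le Cf(u)$. Elsewhere $f(w)\le C|\lambda|^\beta f(u)$, while $\int f(u-\lambda w)\,dw=1/|\lambda|$.

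Take $\theta$ uniform on the ball of radius $R$. After $p-1$ observations, measurably choose a unit vector $v$ orthogonal to their design points. Write $\theta=\theta_\perp+\vartheta v$ with $\theta_\perp$ orthogonal to $v$, and put $\lambda_j=x(j)^Tv$.

Run the same design and estimate in a modified experiment. For $j\ge p$, the error is $\varepsilon(j)+\lambda_j\varepsilon'(j)$, where the $\varepsilon'(j)$ are fresh independent errors. By the density bound, this multiplies the Bayes risk by at most $C^n$. The modified responses are
$$y(j)=x(j)^T\theta_\perp+\lambda_j\{\vartheta+\varepsilon'(j)\}+\varepsilon(j),\qquad j\ge p .$$

Let $\mathcal G$ be generated by $U$, the first $p-1$ responses, $\theta_\perp$ and $\varepsilon(p),\dots,\varepsilon(n)$. The likelihood of the first $p-1$ responses is constant along $v$. Hence, given $\mathcal G$, $\vartheta$ is uniform on a chord of the ball.

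The estimate is a function of $\mathcal G$ and the $n-p+1$ variables $\vartheta+\varepsilon'(j)$. By Lemma 3(iii), the modified risk is at least $\Pr(\|\theta\|\le R-T)\,\mathrm EV_{n-p+1,T}$. Let $R\to\infty$ and then $T\to\infty$. ∎

### 8.4. Proof of Theorem 1(a)

Represent the $j$th response on treatment $i$ as $\theta_i+\varepsilon_{ij}$, where $(\varepsilon_{ij})$ is a $d\times n$ array of independent errors. This does not change the law of the experiment.

Fix $i$. Write $\vartheta=\theta_i$, let $y_1,\dots,y_M$ be its responses at the end of the experiment, and put $\Lambda_i(u)=\sum_{j\le M}\rho(y_j-u)$. The criterion $\Lambda$ separates over treatments. By Lemma 1, $\hat\theta_i$ may therefore be replaced by a response $\hat\vartheta$ with $\Lambda_i(\hat\vartheta)\le\inf\Lambda_i+C$.

If $m=1$, then $Q_{n,m}=\alpha$ and the claim follows from $|\hat\vartheta-\vartheta|\le\max_j|\varepsilon_{ij}|$. Assume from now on that $m\ge2$.

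*Step 1: a cost.* The points of $\Gamma=\{\vartheta,y_1,\dots,y_M\}$ are almost surely distinct. Let $W$ be the sum of $\rho(g)$ over the gaps $g$ between consecutive points of $\Gamma$. Define
$$S_i=\beta\Lambda_i(\vartheta)-W,\qquad S_{-i}=\alpha\sum_{l\ne i}\sum_{j=1}^n\rho(\varepsilon_{lj}),\qquad S=S_i+S_{-i}.$$

Join each response to its neighbor in the direction of $\vartheta$. This writes $S_i$ as
$$\sum_{j\le M}\{\beta\rho(\varepsilon_{ij})-\rho(\varepsilon_{ij}-\varepsilon_{i,\pi(j)})\},$$
where $\varepsilon_{i0}=0$ and $\pi$ is the parent map of a tree rooted at $0$. For each fixed $M$ and fixed tree this sum is a cost, as is seen by integrating out leaves one at a time with Lemma 2. There are finitely many choices, so $S_i$ is bounded by a cost that depends only on row $i$ of the array.

By Lemma 2 with $z=0$, $S_{-i}$ is a cost, and it is independent of row $i$. It therefore suffices to prove the deterministic inequality
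$$S\ge Q_{n,m}\,\rho(\hat\vartheta-\vartheta)-C. \tag{5}$$

*Step 2: clusters.* For $u,w\in\Gamma$, let $\delta(u,w)$ be the largest $\rho(g)$ among the gaps between them, with $\delta(u,u)=0$. Then
$$\delta(u,w)\le\max\{\delta(u,z),\delta(z,w)\},\qquad\delta(u,w)\le\rho(u-w)\le\delta(u,w)+\log n .$$
At each level $s\ge0$, the relation $\delta\le s$ splits $\Gamma$ into clusters. The number of clusters, less one, integrates over $s$ to $W$.

Let $|K|$ be the number of responses in cluster $K$. For $u\in\Gamma$ put
$$\Phi(u)=\int_0^\infty\sum_{K\not\ni u}\{\alpha|K|+(|K|-1)_+\}\,ds .$$
The summand equals $\beta|K|-1$ unless $K=\{\vartheta\}$. That cluster occurs exactly at levels $s<\rho_*=\min_j\rho(y_j-\vartheta)$. Hence
$$\Phi(\vartheta)\le S_i,\qquad \Phi(\hat\vartheta)\le\beta\Lambda_i(\hat\vartheta)-W+\rho_*.$$
By (2), $\Lambda_i(\hat\vartheta)\le\Lambda_i(\vartheta)-\rho_*+C$. It follows that $\Phi(\hat\vartheta)\le S_i+C$.

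Let $\ell=\delta(\vartheta,\hat\vartheta)$, which may replace $\rho(\hat\vartheta-\vartheta)$ in (5). Name the points $\vartheta$ and $\hat\vartheta$ as $u$ and $w$, in either order. For $s<\ell$ they lie in different clusters. Let $b(s)$ be $|K|$ for the cluster of $u$, and let $a(s)$ be the largest $|K|$ among the other clusters. Write $\bar a$ and $\bar b$ for their integrals over $[0,\ell)$.

For $s<\ell$, the integrand of $\Phi(u)$ is at least $\alpha\{M-b(s)\}+a(s)-1$. That of $\Phi(w)$ is at least $\alpha\{M-a(s)\}+b(s)-1$. Thus
$$S_i+C\ge(\alpha M-1)\ell+\bar a-\alpha\bar b,\qquad S_i+C\ge(\alpha M-1)\ell+\bar b-\alpha\bar a . \tag{6}$$
Averaging these with weights $1/\beta$ and $\alpha/\beta$, in both orders, gives
$$S_i+C\ge(\alpha M-1)\ell+(1-\alpha)\bar a,\qquad S_i+C\ge(\alpha M-1)\ell+(1-\alpha)\bar b . \tag{7}$$

If $\alpha\le1$, take $u=\hat\vartheta$, so that $b(s)\ge1$. If $\alpha>1$, choose $u$ so that $b(s)\le\lfloor M/2\rfloor$ for all $s<\ell$. This is possible because the clusters of the two points grow with $s$ and remain disjoint. In either case the second inequality in (7) yields
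$$S_i+C\ge e(M)\ell . \tag{8}$$

*Step 3: observations allocated elsewhere.* Let $J$ be the number of observations given to other treatments after the first run. Then $M+J=n-(d-1)m$, so
$$Q_{n,m}=\min\{\beta m-1,\ e(M+J)\}.$$
If $J=0$, then (8) proves (5).

Otherwise, let $\omega$ be the smallest priority held by treatment $i$ at a step where another treatment was chosen. Suppose treatment $l\ne i$ received $k_l\ge1$ extra observations. Just before the last of them, its priority was $\Delta_l/k_l\ge\omega-\kappa$. Also $\Delta_l\le\sum_j\rho(\varepsilon_{lj})$. Summing over $l$ gives
$$S_{-i}\ge\alpha J\omega-C. \tag{9}$$
If $\omega\ge\ell$, then (8), (9) and (1) give $S+C\ge\{e(M)+\alpha J\}\ell\ge e(M+J)\ell$. It remains to treat $\omega<\ell$.

*Step 4: low priority forces agreement.* At the step defining $\omega$, treatment $i$ had $m+k$ responses for some $k\ge0$. One of them, $z$, attained $\Delta_i$, so
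$$\sum_{j\le m+k}\delta(y_j,z)\le(k+1)\omega<(k+1)\ell .$$
Now choose $u\in\{\vartheta,\hat\vartheta\}$ with $\delta(u,z)\ge\ell$. Below level $\ell$ the cluster of $z$ excludes $u$, and therefore
$$\bar a\ge\sum_{j\le m+k}\{\ell-\delta(y_j,z)\}\ge(m+k)\ell-(k+1)\omega\ge m\ell-\omega .$$

At most $k$ of these responses have $\delta(y_j,z)\ge\ell$. The others, at least $m$ in number, have $\delta(y_j,u)\ge\ell$. Hence $\bar b\le(M-m)\ell$.

Inserting these bounds and (9) into the first inequality of (6) gives
$$S+C\ge(\beta m-1)\ell+(\alpha J-1)\omega . \tag{10}$$
For $\alpha<1$, the first inequality of (7) gives in the same way
$$S+C\ge\{\alpha M-1+(1-\alpha)m\}\ell+(\alpha J+\alpha-1)\omega . \tag{11}$$

*Step 5: conclusion.* If $\alpha J\ge1$, then (10) proves (5). Suppose $\alpha J<1$. Then $\alpha<1$ and $e(M+J)=\alpha(M+J-1)$.

If $M\le2m-1$, then $\omega<\ell$ shows that the right side of (10) is at least $(\beta m-2+\alpha J)\ell$. Since $m\ge2$,
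$$\beta m-2+\alpha J=\alpha(2m-2+J)+(1-\alpha)(m-2)\ge e(M+J).$$

If $M\ge2m$, use (11), whose right side is affine in $\omega\in[0,\ell]$. At $\omega=0$ it is at least $(\beta m-1)\ell$. At $\omega=\ell$ it equals $\{e(M+J)+(1-\alpha)(m-2)\}\ell$. Both values are at least $Q_{n,m}\ell$, so (5) holds in this last case too. ∎

### 8.5. Proof of Theorem 1(b) and Corollary 1

Since $Q_n\ge\alpha$, it suffices to consider $q\ge\alpha$, for which $m_0\ge2$. Suppose a design and an estimate have maximal risk $\mathcal R<\infty$. Let $N_i$ be the final number of observations on treatment $i$, and take $\theta$ uniform on $[-R,R]^d$.

Apply Lemma 3(iii) to the first $k$ entries of row $i$. The side information consists of $U$, the other locations and the other rows. Together with the first $k$ responses in row $i$, it determines the event $\{N_i\le k\}$ and, on that event, the estimate. Since $V_{k,T}\le T^q$,
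$$\mathcal R\ge\mathrm E[V_{k,T};N_i\le k]-T^{q+1}/R . \tag{12}$$

First take $k=m_0-1$, so that $q\ge\beta k-1$. For every $H>0$, (12) gives
$$\limsup_{R\to\infty}\Pr(N_i<m_0)\le\mathcal R/H+\Pr(V_{k,T}<H).$$
Let $T\to\infty$, using Lemma 3(i), and then let $H\to\infty$. With probability tending to one as $R\to\infty$, every treatment thus receives at least $m_0$ observations.

It follows that $dm_0\le n$, and that $\Pr(N_1\le k)\to1$ for $k=n-(d-1)m_0$. With this $k$, (12) gives $\mathcal R\ge\mathrm EV_{k,T}$ for every $T$. Lemma 3(ii) forces $q<e(k)$. Hence $q<Q_{n,m_0}\le Q_n$, which proves (b).

For the corollary, $e(2m_0-2)\le\beta(m_0-1)-1\le q$, so $m_1\ge2m_0-1>m_0$. The inequality $q<Q_n$ says that some $m$ with $m_0\le m\le n/d$ has $n-(d-1)m\ge m_1$. This is equivalent to $n\ge m_1+(d-1)m_0$.

An *a priori* design with $m_1$ observations per treatment supports $q$ by Proposition 1. If $n<dm_1$, then for some $i$ the event $\{N_i\le m_1-1\}$ has positive probability. For an *a priori* design this event is independent of $\theta$ and the errors. So (12) and Lemma 3(ii) exclude a finite maximal risk. ∎

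### 8.6. Proof of Proposition 3

The first run alone supports every $q<e(m)=m-1$. For the converse, three facts about the continuous, translation invariant function $h$ are needed.

*First, $h(y_1,\dots,y_k)\to1/2$ when all pairwise distances tend to infinity.* On the set where $y_j+u$ is nearer to $y_j$ than to any other response, each ratio $f(y_l-y_j-u)/f(y_l-y_j)$ with $l\ne j$ is at most 4 and tends to 1. The function $\iota$ is bounded and vanishes at infinity. By dominated convergence, the likelihood-weighted average defining $h$, restricted to any one of these sets, tends to $\int\iota f=1/2$.

*Second, $h(y_1,\dots,y_k,z)\to h(y_1,\dots,y_k)$ as $z\to\infty$, provided $k\ge2$.* Divide both integrals by $f(z)$. On $|u|\le z/2$, the factor $f(z-u)/f(z)$ is at most 4 and tends to 1. The remaining range contributes $O(z^{2-2k})$.

*Third,*
$$h(0,z)=\frac12-\frac{2(z^2-12)}{(z^2+4)^2}.$$
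To verify this, write $\iota=2\,\mathrm{Re}\,\phi$ with $\phi(u)=(1+\mathrm iu)^{-2}$. Closing the contour in the lower half plane shows that the mean of $\phi$, under the density proportional to $f(u)f(u-z)$, is
$$\frac{z-2\mathrm i}{2z}\,\phi(-\mathrm i)+\frac{z+2\mathrm i}{2z}\,\phi(z-\mathrm i)=\frac{z-2\mathrm i}{8z}-\frac{(z+2\mathrm i)^3}{2z(z^2+4)^2}.$$
By symmetry, $h(0,z)$ is four times the real part.

In particular, $h(0,6)=0.47$. By the second fact and continuity, there is a nonempty open set $G\subset\mathbb R^n$ on which $h(y_1,\dots,y_k)<0.48$ for all $2\le k\le n$.

Let $E_t$ be the events of Lemma 3 for the first $m$ errors of treatment 1, taking $a=1$, which is a minimizer when $\alpha=1$. By the first fact, $h_1>0.49$ after the first run on $E_t$, for all $t\ge t_0$.

Suppose $E_t$ occurs and row 2 of the error array lies in $G$. Then $h_2<h_1$ for as long as treatment 1 is not sampled again. By (P), $N_1=m$ with conditional probability at least $2^{-n}$. For $q\ge m-1$, letting $R\to\infty$ in (12) and using (3) shows that the maximal risk of any estimate is at least
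$$2^{-n}\Pr(\text{row 2}\in G)\sum_{t_0\le t\le T/3}c ,$$
where $t$ runs over powers of two. This tends to infinity with $T$. ∎
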